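# An Exact Formula for the Data-Dependent Fractal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent family of generalization bounds replaces the number of parameters by the fractal dimension of the hypothesis set under the empirical loss pseudo-metric. We compute this data-dependent dimension. Take any real-analytic loss, data distribution with a density, bounded hypothesis set and sample size $n$. Then the empirical covering numbers at scale $\delta$ almost surely agree, up to a factor $\delta^{o(1)}$, with a capacity that depends neither on the sample nor on its distribution. Thus $n$ data points see a hypothesis set as a random $n$-dimensional projection would, however large the number of parameters. The formula persists for data-dependent hypothesis sets that have finite mutual information with the sample. For ReLU networks, away from a null set of parameters, we obtain a formula in which the data enter only through labels and activation patterns. We also prove matching statistical upper and lower bounds: in low-noise regression, the data-dependent dimension is the exact leading coefficient of the minimax cumulative excess risk. The classical transversality argument fails in this setting, and our proofs use decoupling for the moment curve instead.

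## 1 Introduction

A central question of learning theory is why models with more parameters than training points can generalize. Given a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ and a sample $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, one wants to control

$$\mathcal G(S):=\sup_{w\in\mathcal W}\Big(\mathbb E_{z\sim\mu}\,\ell(w,z)-\frac1n\sum_{i=1}^n\ell(w,z_i)\Big)$$

by a complexity of the hypothesis set $\mathcal W$ that is much smaller than $d$. Şimşekli et al. (2020) and Birdal et al. (2021) used Euclidean fractal dimensions of $\mathcal W$, under a Lipschitz assumption. Dupuis, Deligiannidis and Şimşekli (2023) removed that assumption. They considered the upper box-counting dimension $d(S)$ of $\mathcal W$ under

$$\rho_S(w,w'):=\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(w',z_i)|.$$

For bounded losses and small $\delta$, their bounds say informally that, with probability $1-\zeta$,

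$$\mathcal G\lesssim\delta+\sqrt{\frac{d(S)\log(1/\delta)+I+\log(1/\zeta)}{n}},\tag{1}$$

where $I$ is a mutual information term. Later work simplified $I$ (Dupuis et al., 2024), replaced it by stability (Tuci et al., 2025), treated finite trajectories (Andreeva et al., 2024), and tested the dimension empirically (Tan et al., 2024).

To our knowledge, the value of $d(S)$ for a general set $\mathcal W$ has remained unknown. This leaves three questions arising from Dupuis et al. (2023) open. How much does one gain by letting the metric depend on the data? Why does a subsample give nearly the same dimension? Is there a lower bound in which $d(S)$ has the same weight as in the upper bounds?

These are questions about projections, since $d(S)$ is the dimension of the image of $\mathcal W$ under

$$\pi_S(w):=(\ell(w,z_1),\dots,\ell(w,z_n))\in\mathbb R^n.$$

Classical projection theorems (Mattila, 1995; Peres and Schlag, 2000) require *transversality*: two well-separated hypotheses should have $\delta$-close losses at a random point with probability $O(\delta)$. This already fails for polynomials in one variable, where the probability can be $\delta^{1/(d-1)}$. The classical argument then credits the whole sample with only $n/(d-1)$ dimensions, which says almost nothing when $d\gg n$.

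### 1.1 Contributions

We show that this loss is an artifact of the method.

- For analytic losses we determine the empirical covering numbers of every bounded set, up to $\delta^{o(1)}$ (Theorem 3.2). In particular, $d(S)$ is almost surely a *dimension profile* of $\mathcal W$ that does not depend on the data. We assume no regularity of $\mathcal W$, no identifiability, and no relation between $n$ and $d$.
- We extend the formula to random hypothesis sets (Theorem 3.4), and to classification and ReLU networks (Theorem 3.7).
- We prove that $d(S)\log(1/\sigma)/n$ is the minimax excess risk, averaged along the learning curve, in regression with noise level $\sigma\to0$ (Theorem 3.9). The leading constant is one.
- We bound the effect of subsampling and determine the persistent homology lifetime sums of finite sets up to subpolynomial factors (Section 4).

The closest results in projection theory concern a single random parameter. They treat projections onto a line or an osculating space of a curve (Pramanik, Yang and Zahl, 2022; Gan, Guo and Wang, 2024; Jeon and Oh, 2026) and nondegenerate families of scalar maps (Zahl, 2023). They contain the Hausdorff statement of Theorem 3.2 for $n=1$ and nondegenerate models with a one-dimensional input. Greenleaf et al. (2026) treat vector-valued maps under a rank condition. Sontag (2002) and Alberti et al. (2026) prove injectivity of sampling once $n$ exceeds twice the dimension of an analytic model class. All proofs are in the Appendix, where we also credit the techniques that we borrow.

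## 2 Technical Background

### 2.1 Learning framework

The data space $\mathcal Z$ is an open subset of $\mathbb R^m$, and hypothesis sets are nonempty. A learning algorithm maps $S$ and an independent random variable $U$ measurably to a compact set $\mathcal W_{S,U}$, which lies in a fixed compact subset of $\mathbb R^d$. Its upper box-counting dimension under $\rho_S$ is denoted $d(S,U)$.

### 2.2 Information theoretic quantities

We write $I(X,Y)$ for the Shannon mutual information. If it is finite, then $\mathbb P_{X,Y}\ll\mathbb P_X\otimes\mathbb P_Y$. The total mutual information $I_\infty(X,Y)\ge I(X,Y)$ is the least $t$ such that $\mathbb P_{X,Y}\le e^t\,\mathbb P_X\otimes\mathbb P_Y$.

### 2.3 Box-counting dimensions and dimension profiles

Let $N^\rho_\delta(\mathcal W)$ be the $\delta$-covering number under a pseudo-metric $\rho$. The upper and lower box-counting dimensions $\overline{\dim}^\rho_B$ and $\underline{\dim}^\rho_B$ are the upper and lower limits of $\log N^\rho_\delta/\log(1/\delta)$ as $\delta\to0$. We write $\underline d(S):=\underline{\dim}_B^{\rho_S}\mathcal W$, and $\dim_H^\rho$ for Hausdorff dimension.

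Given pseudo-metrics $\rho_1,\dots,\rho_n$, define

$$K_\delta(w,w'):=\prod_{i=1}^n\min\Big\{1,\frac{\delta}{\rho_i(w,w')}\Big\},\qquad \mathrm{Cap}_\delta(\mathcal W):=\sup_\nu\Big(\iint K_\delta\,d\nu\,d\nu\Big)^{-1},\tag{2}$$

where $\nu$ ranges over finitely supported probability measures on $\mathcal W$. The upper and lower *dimension profiles* are the upper and lower limits of $\log\mathrm{Cap}_\delta(\mathcal W)/\log(1/\delta)$. When all the $\rho_i$ coincide, we write $\mathrm{Cap}^n_\delta$, $\overline{\dim}^n$ and $\underline{\dim}^n$.

Profiles are due to Falconer and Howroyd (1997), and their definition through capacities to Falconer (2021). For the Euclidean metric and $n<d$, they are the box-counting dimensions of almost every $n$-dimensional orthogonal projection of a compact set (Falconer, 2021, Theorem 1.1). They can be strictly smaller than both $n$ and the dimension of the set.

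## 3 Main Results

### 3.1 Main assumptions

An *analytic model* is a pair $(\Omega,f)$, where $\Omega\subset\mathbb R^m$ is open and connected and $f:\mathbb R^d\times\Omega\to\mathbb R$ is real-analytic. Its *intrinsic pseudo-metric* is

$$\rho(w,w'):=\int_E|f(w,z)-f(w',z)|\,dz,$$

where $E\subset\Omega$ is any compact set of positive measure. By Lemma B.1, the choice of $E$ changes $\rho$ only by bounded factors on bounded parameter sets. By the same lemma, $\rho$ is comparable there to the population distance $\mathbb E_\mu|f(w,z)-f(w',z)|$ whenever $\mu$ has a density and compact support in $\Omega$.

**Assumption 3.1.** The pair $(\mathcal Z,\ell)$ is an analytic model, and $\mu$ has a Lebesgue density.

This allows networks of any size built from tanh, sigmoid, softplus or GELU units and softmax attention. The variable $z$ may be latent, with inputs and targets given by analytic functions of $z$, so data on low-dimensional manifolds are included. Under Assumption 3.1, capacities and profiles refer to the intrinsic pseudo-metric $\rho$ of $\ell$.

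### 3.2 Fixed hypothesis spaces

**Theorem 3.2.** *Under Assumption 3.1, let $\mathcal W\subset\mathbb R^d$ be bounded and let $n\ge1$. Almost surely, as $\delta\to0$,*

$$\log N_\delta^{\rho_S}(\mathcal W)=\log\mathrm{Cap}^n_\delta(\mathcal W)+o\big(\log(1/\delta)\big).$$

*In particular,*

$$d(S)=\overline{\dim}^n\mathcal W,\qquad \underline d(S)=\underline{\dim}^n\mathcal W.$$

*If $\mathcal W$ is compact, then also $\dim_H^{\rho_S}\mathcal W=\min\{n,\dim_H^\rho\mathcal W\}$ almost surely.*

**Corollary 3.3.** *Under Assumption 3.1, let $\mathcal W$ be compact and put $D:=\overline{\dim}_B^\rho\mathcal W$. The following hold almost surely.*

1. *We have $\frac{nD}{n+D}\le d(S)\le\min\{n,D\}$. The second inequality is an equality if $\dim_H^\rho\mathcal W=D$.*
2. *Suppose that $n<d$ and that $e\cdot\nabla_w\ell(w,\cdot)\not\equiv0$ for all $w\in\mathcal W$ and $e\ne0$. Then $d(S)$ is the Euclidean upper box-counting dimension of almost every $n$-dimensional orthogonal projection of $\mathcal W$.*

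So $\rho_S$ has two effects. It discounts parameter redundancy, as the deterministic $\rho$ also does. Beyond that, its dependence on the sample lowers the dimension by at most $D^2/n$.

This also addresses a remark of Dupuis et al. (2023), whose threshold on $\delta$ in (1) depends on $n$ in an uncontrolled way. If $\mu$ has compact support in $\mathcal Z$, then $\rho_S\le C\rho$ uniformly in $n$. For $n\ge2D^2/\epsilon$ we therefore have $\log N_\delta^{\rho_S}\le(d(S)+\epsilon)\log(1/\delta)$ below a threshold independent of $n$.

### 3.3 Random hypothesis spaces

Some restriction on the algorithm is needed, since a set of hypotheses with identical training losses has $d(S,U)=0$. A weak one suffices. Let $\mathcal W^\delta$ be the set of points of $\delta\mathbb Z^d$ within sup-distance $\delta$ of $\mathcal W_{S,U}$.

**Theorem 3.4.** *Under Assumption 3.1, we always have $d(S,U)\le\overline{\dim}^n\mathcal W_{S,U}$. Let $T$ be the subsample of $S$ given by $k$ fixed indices, and suppose that*

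$$\text{(a)}\ \ I(T,\mathcal W_{S,U})<\infty\qquad\text{or}\qquad\text{(b)}\ \ I_\infty(T,\mathcal W^\delta)=o\big(\log(1/\delta)\big).$$

*Then almost surely*

$$\overline{\dim}^k\mathcal W_{S,U}=\overline{\dim}_B^{\rho_T}\mathcal W_{S,U}\le d(S,U).$$

*In particular, if (a) or (b) holds for $T=S$, then $d(S,U)=\overline{\dim}^n\mathcal W_{S,U}$ almost surely.*

The formula thus holds whenever the information term in Theorem 3.8 of Dupuis et al. (2023) is finite. Suppose also that the intrinsic Hausdorff and box-counting dimensions of $\mathcal W_{S,U}$ both equal a constant $D\le n$. Then $d(S,U)<D$ can have positive probability only if the output carries infinite information about *every* subsample of size at least $D$.

### 3.4 Classification and ReLU networks

With discrete labels or nonsmooth activations, different data points may see different analytic models.

**Assumption 3.5.** The sets $\mathcal Z$ and $\mathcal W$ are bounded, $\mu$ has a density, and $\ell$ is continuous. There are finitely many analytic models $(\Omega_\tau,\ell_\tau)$ and a number $r_0>0$ with the following property. For each $w\in\mathcal W$, the set $\mathcal Z$ is covered by convex cells $\mathcal Z_\tau(w)\subset\mathcal Z\cap\Omega_\tau$ on which $\ell(w,\cdot)=\ell_\tau(w,\cdot)$, and each nonempty cell contains a ball of radius $r_0$.

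**Example 3.6.** Consider a ReLU network with inputs in an open cube, finitely many labels and the cross-entropy loss. Let $\mathcal Z$ consist of disjoint translates of the cube, one per label. An index $\tau$ is a label together with an on/off pattern of the hidden units, and $\ell_\tau$ is the loss with the gates frozen accordingly.

The inputs at which the frozen pre-activations have the prescribed weak signs form a convex set, on which $\ell=\ell_\tau$. Let $\mathcal Z_\tau(w)$ be this set if it has interior points, and empty otherwise. These cells are relatively closed and have dense union, so they cover $\mathcal Z$.

Their inradii are semialgebraic functions of $w$. Outside a closed semialgebraic set of dimension less than $d$, each inradius is therefore continuous and has locally constant sign. Assumption 3.5 holds for every compact $\mathcal W$ that avoids this null set.

For $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$, let $\overline{\dim}^{\boldsymbol\tau}$ be the upper profile defined by (2), with $\rho_i$ the intrinsic pseudo-metric of $\ell_{\tau_i}$. Put

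$$\mathcal W_{\boldsymbol\tau}(S):=\{w\in\mathcal W:\ z_i\in\mathcal Z_{\tau_i}(w)\text{ for all }i\}.$$

**Theorem 3.7.** *Under Assumption 3.5, almost surely,*

$$d(S)=\max_{\boldsymbol\tau:\ \mathcal W_{\boldsymbol\tau}(S)\ne\emptyset}\ \overline{\dim}^{\boldsymbol\tau}\,\mathcal W_{\boldsymbol\tau}(S).$$

The sample matters only through its labels and the way its activation patterns divide $\mathcal W$. For an analytic classifier, $d(S)$ depends only on the number of examples in each class.

**Remark 3.8.** The dependence on activation patterns is real. For $\ell(w,z)=w\max\{z,0\}$ and $\mathcal W=[0,1]$, we have $d(S)=1$ if some $z_i>0$, and $d(S)=0$ otherwise.

The inradius condition cannot be dropped. Take $n=1$, $\mathcal Z=(0,1)$ and $\ell=s\max\{0,h-|z-a|\}$. Let $\mathcal W$ consist, for $j\ge1$, of the triples with $h=2^{-j^2}$, $s\in2^{-j}\mathbb Z\cap[0,1]$ and $a\in h\mathbb Z\cap[0,1]$. Level $j$ produces $O(2^j)$ loss values, all at most $2^{-j^2}$, so $d(S)=0$. However, every $z$ lies on rising sides with all the slopes $s$, so the right-hand side of the formula is $1$.

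### 3.5 Matching lower bounds

A set of large dimension may have arbitrarily small diameter, so dimension alone cannot force $\mathcal G(S)$ to be large. A sharp converse needs a criterion that weighs all scales equally, such as the logarithmic loss.

Let $(\Omega,f)$ be an analytic model. Let the inputs $x_i$ be i.i.d., with a density and compact support in $\Omega$. The targets are $y_i=f(w,x_i)+\sigma\xi_i$, with independent standard Gaussian $\xi_i$ and unknown $w$ in a compact set $\mathcal W$. After $k$ examples, a learner outputs a predictive distribution $\hat p_k(\cdot\mid x)$. The minimax excess logarithmic risk, averaged along the learning curve, is

$$\mathcal E_n(\sigma):=\inf_{\hat p}\ \sup_{w\in\mathcal W}\ \frac1n\sum_{k=0}^{n-1}\mathbb E\ \mathrm{KL}\Big(\mathcal N\big(f(w,x_{k+1}),\sigma^2\big)\,\Big\|\,\hat p_k(\cdot\mid x_{k+1})\Big).$$

In the next theorem $S=(x_1,\dots,x_n)$, and $\rho_S$ is computed from $f$. Using the squared loss on labeled data gives the same dimensions by Theorem 3.2, since its intrinsic pseudo-metric is comparable to that of $f$.

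**Theorem 3.9.** *For every $n\ge1$, almost surely, as $\sigma\to0$,*

$$n\,\mathcal E_n(\sigma)=\log N_\sigma^{\rho_S}(\mathcal W)+o\big(\log(1/\sigma)\big).$$

*The upper and lower limits of $\mathcal E_n(\sigma)/\log(1/\sigma)$ are therefore $d(S)/n$ and $\underline d(S)/n$.*

Classical entropy characterizations of cumulative risk (Haussler and Opper, 1997) use the population metric and let $n\to\infty$. Here $n$ is fixed and may be far below $d$. The difficulty is that the hard instances must be chosen before $S$ is drawn. We show that one prior is asymptotically least favorable for most samples at once.

## 4 Computational Aspects

### 4.1 Subsampling

Dupuis et al. (2023, Figure 3) observed that the dimension changes little when $\rho_S$ is computed on a subsample. For analytic losses, we can bound the change independently of the architecture.

**Corollary 4.1.** *Under Assumption 3.1, let the hypothesis set be fixed and compact, or satisfy (a) or (b) of Theorem 3.4 for the full sample. Let $d_n$ be its upper box-counting dimension under $\rho_S$, and $d_k$ the one computed from $k$ fixed indices. Almost surely,*

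$$0\le d_n-d_k\le\frac{d_n^2}{k+d_n}.$$

### 4.2 Persistent homology of finite sets

In practice, the dimension is estimated from the lifetime sums $E^{\rho_S}_\alpha(X)$ of finite sets $X$. This is the sum of the $\alpha$-th powers of the edge lengths in a minimum spanning tree of $X$. Our estimates are uniform over hypothesis sets, so they also apply to these sums. Put

$$F_\alpha(X):=\sup_{0<\delta\le1}\delta^\alpha\,\mathrm{Cap}^n_\delta(X).$$

**Theorem 4.2.** *Under Assumption 3.1, suppose that $\mu$ has a bounded density and compact support in $\mathcal Z$. Fix $n$, a compact set $\Theta\subset\mathbb R^d$, $\alpha\in(0,1]$ and $\epsilon>0$. There are $c,C>0$ such that, for every finite $X\subset\Theta$ with $|X|\ge2$, with probability at least $1-C|X|^{-c}$,*

$$C^{-1}|X|^{-\epsilon}F_\alpha(X)\le1+E_\alpha^{\rho_S}(X)\le C|X|^\epsilon F_\alpha(X).$$

## 5 Conclusion

We identified the data-dependent fractal dimension as a dimension profile and showed that it is the exact complexity of low-noise prediction. For analytic losses it does not depend on the data. For ReLU networks away from degenerate parameters, it depends on them only through labels and activation patterns.

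Two limitations remain. Our constants depend on $n$ and on the model in an unspecified way, so the results do not explain differences between metrics at the moderate scales seen in experiments. Also, for algorithms that violate both (a) and (b) on every subsample, we obtain only the upper bound of Theorem 3.4.

# Appendix

Appendix A states the external results that we use, and Appendix B contains the proofs. The constants $c,C>0$ and those implicit in $\lesssim$ may depend on $n$, the models, the fixed compact sets and $\epsilon$. They never depend on the scale $\delta$.

## A Additional technical background

**Theorem A.1 (Bourgain, Demeter and Guth, 2016).** *Let $l\ge1$, $l(l+1)\le p<\infty$ and $C_0,\epsilon>0$. Let $N$ be a power of two. Suppose that $F_1,\dots,F_N\in L^p(\mathbb R^l)$, and that $F_b$ has Fourier support within distance $C_0N^{-l}$ of the arc*

$$\{(u,u^2,\dots,u^l):(b-1)/N\le u\le b/N\}.$$

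*Then*

$$\Big\|\sum_bF_b\Big\|_p^p\le C_{l,p,C_0,\epsilon}\,N^{p-1-l(l+1)/2+\epsilon}\sum_b\|F_b\|_p^p.$$

For $p=l(l+1)$, this follows from Guo et al. (2021, Theorem 1.2 and Lemma 3.6) and Hölder's inequality. Their version allows Fourier supports in parallelepipeds containing these neighborhoods. Larger $p$ follow by interpolation with the trivial $L^\infty$ bound, using smooth multipliers adapted to the parallelepipeds.

We also use the following facts.

**Analytic germs.** The ring of real-analytic germs at a point is Noetherian and local. If $\mathfrak m$ is its maximal ideal, then $\bigcap_N(\mathcal I+\mathfrak m^N)=\mathcal I$ for every ideal $\mathcal I$ (Krull's theorem).

**Frostman's lemma** (Mattila, 1995, Theorem 8.17). A compact metric space of Hausdorff dimension greater than $s$ carries a probability measure for which balls of radius $r$ have mass $O(r^s)$.

**Redundancy and capacity** (Haussler, 1997). For a family of laws $(\mathbb P_w)$ on a Polish space, $\inf_{\mathbb Q}\sup_w\mathrm{KL}(\mathbb P_w\|\mathbb Q)$ equals the supremum, over priors, of the mutual information between $w$ and the observation.

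## B Postponed proofs

### B.1 Analytic models

The first lemma says that finitely many derivatives at any point detect the distance between two hypotheses, even at singular parameters. Its proof uses the Bautin ideal, as in Françoise and Yomdin (1997).

**Lemma B.1.** *Let $(\Omega,f)$ be an analytic model, and let $\Theta\subset\mathbb R^d$ and $Q\subset\Omega$ be compact. There is $k_0\ge1$ such that, for $w,w'\in\Theta$ and $z\in Q$,*

$$|f(w,z)-f(w',z)|\lesssim\rho(w,w')\lesssim\max_{|\alpha|\le k_0}\big|\partial_z^\alpha f(w,z)-\partial_z^\alpha f(w',z)\big|.$$

*Proof.* Write $v=(w,w')$ and $g(v,z)=f(w,z)-f(w',z)$. By compactness, it suffices to consider $v$ near a fixed $v_0$.

For $z_0\in\Omega$, let $\mathcal I(z_0)$ be the ideal of germs at $v_0$ generated by all the $\partial_z^\alpha g(\cdot,z_0)$. Choose finitely many generators $a_j=\partial_z^{\alpha_j}g(\cdot,z_0)$. In the ring of germs at $(v_0,z_0)$, Taylor expansion in $z$ gives $g\in(a_j)_j+\mathfrak m^N$ for every $N$. By Krull's theorem,

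$$g(v,z)=\sum_ja_j(v)u_j(v,z)\tag{3}$$

near $(v_0,z_0)$, with analytic $u_j$. Differentiate (3) and subtract the same identity at $z=z_0$. This gives

$$\big(\partial_z^{\alpha_i}g(v,z)\big)_i=\big(\mathrm{Id}+H(v,z)\big)\,a(v),\qquad H(v,z_0)=0,\tag{4}$$

for an analytic matrix $H$, which has norm at most $1/2$ near $(v_0,z_0)$.

For $z$ near $z_0$, (3) gives $\mathcal I(z)\subset\mathcal I(z_0)$, and (4) gives the reverse inclusion. Since $\Omega$ is connected, $\mathcal I(z)$ does not depend on $z$.

Let $A(v)$ be the norm of a fixed finite vector of generators of this ideal. Any two such norms are comparable near $v_0$. By (3) and (4), for every $z_0$ there is $k$ such that, near $(v_0,z_0)$,

$$\max_{|\alpha|\le k+1}|\partial_z^\alpha g(v,z)|\lesssim A(v)\lesssim\max_{|\alpha|\le k}|\partial_z^\alpha g(v,z)|.\tag{5}$$

Cover $Q\cup E$ by finitely many of these neighborhoods. For $v$ near $v_0$, we obtain $|g(v,z)|\lesssim A(v)$ on $Q\cup E$, hence $\rho\lesssim A$, and then the second inequality of the lemma.

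It remains to prove $A\lesssim\rho$. Apply (5) at a density point $z_0$ of $E$. The degree-$k$ Taylor polynomial of $x\mapsto g(v,z_0+rx)$ has a coefficient of modulus at least $cr^kA(v)$. By equivalence of norms on polynomials, it has modulus at least $c'r^kA(v)$ on a fixed proportion of the unit ball. The remainder is $O(r^{k+1}A(v))$. Fixing $r$ small, independently of $v$, we get $\int_E|g(v,z)|\,dz\gtrsim A(v)$. ∎

### B.2 A smoothing estimate

Fix $k\ge1$ and $R\ge1$. Put

$$\gamma(t)=(1,t,\dots,t^k),\qquad p=k(k+1),\qquad q=p/(p-1).$$

Let $\varphi$ be an even Schwartz function on $\mathbb R$ whose Fourier transform is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\varphi_j=2^j\varphi(2^j\cdot)$, $\psi_0=\varphi_0$, and $\psi_j=\varphi_j-\varphi_{j-1}$ for $j\ge1$.

Let $\Phi$ be a Schwartz function on $\mathbb R^{k+1}$ with compact Fourier support and $\Phi\ge1$ on $[-R,R]^{k+1}$. For $h\in L^p([0,1]\times\mathbb R)$, define

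$$\mathcal A_jh(v):=\Phi(v)\int_0^1\big(h(t,\cdot)*\psi_j\big)\big(v\cdot\gamma(t)\big)\,dt.$$

The next lemma is a polynomial counterpart of the local smoothing estimate of Chen, Guo and Yang (2023, Proposition 5.2). We prove the form that we need, using the iteration idea of Pramanik and Seeger (2007).

**Lemma B.2.** *For every $\epsilon>0$ and all $j\ge0$, we have $\|\mathcal A_jh\|_p^p\lesssim2^{j(\epsilon-k)}\|h\|_p^p$.*

*Proof.* For $g\in L^p([0,1]\times\mathbb R)$ and an interval $I$, put $F_I(v)=\Phi(v)\int_Ig(t,v\cdot\gamma(t))\,dt$. Apply Hölder's inequality and integrate first in the constant coefficient $v_0$. This gives

$$\|F_I\|_p^p\lesssim|I|^{p-1}\|g\|^p_{L^p(I\times\mathbb R)}.\tag{6}$$

Fix an integer $L\ge2kp/\epsilon$ divisible by $k!$. By (6), we may assume $j\ge L$. Put $\lambda=2^j$ and $N=2^{\lfloor j/L\rfloor}$, so that $N^L\le\lambda\le2^LN^L$.

**Step 1: localization in frequency.** A smooth partition of unity writes $h(t,\cdot)*\psi_j$ as a sum of $O(N^k)$ functions $g$. Each satisfies $\|g\|_p\lesssim\|h\|_p$ and has frequencies in the second variable within $O(\lambda N^{-k})$ of some $\xi_0$ with $|\xi_0|\asymp\lambda$. Fix such a $g$. After division by $\xi_0$, the Fourier support of $F_I$ lies in

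$$\big\{(1+O(N^{-k}))\,\gamma(t)+O(N^{-L}):t\in I\big\}.\tag{7}$$

**Step 2: one decoupling step.** Let $1\le s\le L$. Divide an interval $I=[t_0,t_0+N^{1-s}]\subset[0,1]$ into $N$ equal intervals $I'$, and put $l=l_s:=\min\{k,\lfloor L/s\rfloor\}$. Define a surjective linear map $\Lambda:\mathbb R^{k+1}\to\mathbb R^l$ by

$$\Lambda\gamma(t)=(u,\dots,u^l),\qquad u=N^{s-1}(t-t_0).$$

Its norm is $O(N^{(s-1)l})$. Since $l\le k$ and $sl\le L$, it maps the set (7) for $I'$ into the $O(N^{-l})$-neighborhood of the corresponding arc. Apply Theorem A.1 to the functions $x\mapsto F_{I'}(v+\xi_0^{-1}\Lambda^\top x)$, and integrate over $v\in\ker\Lambda$. We obtain

$$\|F_I\|_p^p\lesssim N^{p-1-l_s(l_s+1)/2+\epsilon/2}\sum_{I'}\|F_{I'}\|_p^p.$$

**Step 3: iteration.** Since $k!$ divides $L$,

$$\sum_{s=1}^L\frac{l_s(l_s+1)}2=\sum_{i=1}^ki\cdot\#\{s:l_s\ge i\}=\sum_{i=1}^ki\cdot\frac Li=kL.$$

Apply Step 2 for $s=1,\dots,L$, and then (6) on the intervals of length $N^{-L}$. This gives

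$$\|F_{[0,1]}\|_p^p\lesssim N^{L(\epsilon/2-k)}\|h\|_p^p.$$

Summing the pieces from Step 1 costs a factor $O(N^{kp})=O(\lambda^{\epsilon/2})$ in the $p$-th power of the norm. ∎

### B.3 Cell masses and potentials

From now on $\delta=2^{-J}$ with $J\ge1$, and a *cube* is a half-open cube of the $\delta$-grid of $\mathbb R^n$. We compare the mass of the hypotheses that the sample cannot distinguish with the mass that transversality would predict.

We begin with polynomials. For $v=(v_1,\dots,v_n)\in(\mathbb R^{k+1})^n$ and $t\in[0,1]^n$, write $\pi_t(v)=(v_i\cdot\gamma(t_i))_{i\le n}$.

**Lemma B.3.** *For every $\epsilon>0$ there are $c,C>0$ with the following property. Let $\nu$ be any probability measure on $[-R,R]^{n(k+1)}$, and put*

$$P(v)=\int\prod_{i=1}^n\min\Big\{1,\frac{\delta}{|v_i-v_i'|_\infty}\Big\}\,d\nu(v').$$

*Outside a set of $(v,t)$ of $\nu\otimes dt$ measure at most $C\delta^c$,*

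$$\nu\{v':|\pi_t(v')-\pi_t(v)|_\infty\le3\delta\}\le\delta^{-\epsilon}P(v).$$

*Proof.* Since $(\delta/2R)^n\le P\le1$, only $O(J)$ dyadic values of $u$ give a nonzero restriction $\nu_u$ of $\nu$ to $\{u/2<P\le u\}$. Fix one.

Let $\mathbf j\in\{0,\dots,J\}^n$ and $|\mathbf j|=\sum_ij_i$. Consider a box whose sides in the $i$-th block of coordinates have length $2^{-j_i}$. The integrand defining $P$ is at least $\delta^n2^{|\mathbf j|}$ for any two of its points. Therefore

$$\nu_u(\text{box})\le u\,\delta^{-n}2^{-|\mathbf j|}.\tag{8}$$

**Step 1: tensorization.** For $h\in L^p([0,1]^n\times\mathbb R^n)$, let $F=(\mathcal A_{j_1}\otimes\dots\otimes\mathcal A_{j_n})h$. Applying Lemma B.2 in each block gives

$$\|F\|_p^p\lesssim2^{|\mathbf j|(\epsilon-k)}\|h\|_p^p.$$

The frequencies of $F$ in block $i$ are $O(2^{j_i})$. Hence $F=F*\omega$ for an $L^1$-bounded Schwartz function $\omega$ adapted to the boxes above, and so $|F|^p\lesssim|F|^p*|\omega|$. The boxes have volume $2^{-(k+1)|\mathbf j|}$. Using (8),

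$$\int|F|^p\,d\nu_u\lesssim u\,\delta^{-n}2^{k|\mathbf j|}\|F\|_p^p\lesssim u\,\delta^{-n-n\epsilon}\|h\|_p^p.$$

**Step 2: duality.** Put $G_{\mathbf j}(t,\cdot)=(\pi_t\nu_u)*(\psi_{j_1}\otimes\dots\otimes\psi_{j_n})$, where $\pi_t\nu_u$ is the image measure. Since $\Phi\ge1$ on $[-R,R]^{k+1}$ and $\nu_u$ has mass at most one,

$$\Big|\iint h\,G_{\mathbf j}\,dt\,dy\Big|\le\int|F|\,d\nu_u\le\Big(\int|F|^p\,d\nu_u\Big)^{1/p}.$$

Thus $\|G_{\mathbf j}\|_q\lesssim(u\delta^{-n-n\epsilon})^{1/p}$.

Choose a Schwartz function $\theta\ge0$ on $\mathbb R^n$ with $\theta\ge1$ on $[-1,1]^n$ and Fourier support in $[-1,1]^n$. Put $\theta_\delta=\delta^{-n}\theta(\cdot/\delta)$. Then

$$(\pi_t\nu_u)*\theta_\delta=\sum_{\mathbf j}G_{\mathbf j}(t,\cdot)*\theta_\delta,$$

and on each cube $\Delta$ the left-hand side is at least $\delta^{-n}\pi_t\nu_u(\Delta)$. Since $q/p=q-1$, it follows that

$$\int\sum_\Delta\pi_t\nu_u(\Delta)^q\,dt\lesssim J^{nq}\,(u\delta^{-n\epsilon})^{q-1}.\tag{9}$$

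**Step 3: removing exceptional points.** By (9) and Markov's inequality, the cube $\Delta$ containing $\pi_t(v)$ satisfies $\pi_t\nu_u(\Delta)\le u\delta^{-(n+1)\epsilon}$, outside a set of $\nu_u\otimes dt$ measure $O(J^{nq}\delta^{\epsilon(q-1)})$.

Let $\Delta^+$ be the block of $7^n$ cubes centered at $\Delta$. For each $t$, the cubes with $\pi_t\nu(\Delta^+)>\delta^{-\epsilon}\pi_t\nu_u(\Delta)$ carry $\pi_t\nu_u$-mass at most $7^n\delta^\epsilon$.

At all remaining points, the mass in the statement is at most

$$\pi_t\nu(\Delta^+)\le2\delta^{-(n+2)\epsilon}P(v).$$

Sum the exceptional measures over $u$ and replace $\epsilon$ by $\epsilon/(n+3)$. This proves the claim for small $\delta$, and enlarging $C$ handles the other scales. ∎

Now fix analytic models $(\Omega_i,f_i)$, $i\le n$, with intrinsic pseudo-metrics $\rho_i$. Fix compact sets $\Theta\subset\mathbb R^d$ and $Q_i\subset\Omega_i$. Write $Q=\prod_iQ_i$ and $\pi_S(w)=(f_i(w,z_i))_{i\le n}$. For a probability measure $\nu$ on $\Theta$, define the *potential* and the *cell mass* by

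$$P_\delta(w):=\int K_\delta(w,w')\,d\nu(w'),$$

$$V_\delta(w,S):=\nu\{w':\pi_S(w')\text{ and }\pi_S(w)\text{ lie in the same cube}\}.$$

**Proposition B.4.** *For every $\epsilon>0$ there are $c,C>0$, independent of $\nu$ and $\delta$, such that*

$$(\nu\otimes\mathrm{Leb})\big\{(w,S)\in\Theta\times Q:\ V_\delta(w,S)>\delta^{-\epsilon}P_\delta(w)\big\}\le C\delta^c.$$

*Proof.* We may assume that $\delta$ is small. Let $Q_i'\subset\Omega_i$ be a compact neighborhood of $Q_i$, and put $Q'=\prod_iQ_i'$. Choose $k_0$ so that Lemma B.1 holds for every $f_i$ on $Q_i'$. Set

$$\eta=\frac{\epsilon}{4nk_0},\qquad a=\delta^\eta,\qquad\Gamma(t)=\big(t,t^b,\dots,t^{b^{m-1}}\big),$$

where $b>\max\{k_0,1/\eta\}$ is an integer. For $|\alpha|<b$, the monomials $\Gamma(t)^\alpha$ are distinct and have degree at most $k:=b^m$.

Fix $x\in Q'$, and define $v_i(w)\in\mathbb R^{k+1}$ by

$$v_i(w)\cdot\gamma(t)=\sum_{|\alpha|<b}\frac{a^{|\alpha|}}{\alpha!}\,\partial_z^\alpha f_i(w,x_i)\,\Gamma(t)^\alpha.$$

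These vectors are bounded uniformly in $w$, $x$ and $\delta$. By Taylor's theorem, for $t\in[0,1]$,

$$|f_i(w,x_i+a\Gamma(t))-v_i(w)\cdot\gamma(t)|\le Ca^b\le\delta.\tag{10}$$

Since the monomials are distinct, Lemma B.1 gives

$$|v_i(w)-v_i(w')|_\infty\gtrsim a^{k_0}\rho_i(w,w').\tag{11}$$

Apply Lemma B.3, with $\epsilon/2$, to the image of $\nu$ under $w\mapsto v(w)$. Put $S(x,t)=(x_i+a\Gamma(t_i))_{i\le n}$. By (10), $V_\delta(w,S(x,t))$ is at most the mass estimated in that lemma. By (11), $P(v(w))\lesssim\delta^{-\epsilon/4}P_\delta(w)$. Hence

$$V_\delta(w,S(x,t))\le\delta^{-\epsilon}P_\delta(w)$$

outside a set of $(w,t)$ of measure $C\delta^c$, uniformly in $x$.

Finally, integrate over $x\in Q'$. For each $t$, the map $x\mapsto S(x,t)$ is a translation, and the image of $Q'$ contains $Q$. Fubini's theorem completes the proof. ∎

### B.4 Proofs of Theorem 3.2 and Corollary 3.3

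We keep the setting of $n$ possibly different models. Let $M_\delta(A)$ be the number of cubes meeting $A\subset\mathbb R^n$. The upper bound below adapts that of Falconer (2021) to product kernels.

**Proposition B.5.** *Uniformly over $\mathcal W\subset\Theta$, the following hold.*

1. *For every $S\in Q$, we have $M_\delta(\pi_S\mathcal W)\lesssim J^n\,\mathrm{Cap}_\delta(\mathcal W)$.*
2. *For every $\epsilon>0$, we have $M_\delta(\pi_S\mathcal W)\ge\frac1{16}\delta^\epsilon\,\mathrm{Cap}_\delta(\mathcal W)$, outside a set of $S\in Q$ of Lebesgue measure $C\delta^c$.*

*Consequently, for every bounded $\mathcal W$ and almost every $S\in\prod_i\Omega_i$,*

$$\log M_\delta(\pi_S\mathcal W)=\log\mathrm{Cap}_\delta(\mathcal W)+o\big(\log(1/\delta)\big).\tag{12}$$

*Proof.* For part 1, index the $M$ occupied cubes by vectors $a\in\mathbb Z^n$, so that $|a|\lesssim1/\delta$. Choose one preimage $w_a\in\mathcal W$ for each. By Lemma B.1,

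$$K_\delta(w_a,w_{a'})\lesssim\prod_i(1+|a_i-a_i'|)^{-1}.$$

The sum over $a'$ is $O(J^n)$. The uniform measure on the points $w_a$ therefore has $\iint K_\delta\lesssim J^n/M$.

For part 2, choose $\nu$ with $\int P_\delta\,d\nu\le2/\mathrm{Cap}_\delta(\mathcal W)$. Then $P_\delta\le4/\mathrm{Cap}_\delta(\mathcal W)$ on a set of mass at least $1/2$. By Proposition B.4 and Markov's inequality, outside a set of $S$ of measure $C\delta^c$, we have $V_\delta\le\delta^{-\epsilon}P_\delta$ on a set of mass at least $3/4$. For such $S$, mass at least $1/4$ lies in cubes of mass at most $4\delta^{-\epsilon}/\mathrm{Cap}_\delta(\mathcal W)$ each. This proves part 2.

To obtain (12), apply the Borel–Cantelli lemma in $J$. Then let $\epsilon\to0$ along a sequence and exhaust each $\Omega_i$ by compact sets. ∎

*Proof of Theorem 3.2.* Take $f_i=\ell$. The numbers $N_\delta^{\rho_S}(\mathcal W)$ and $M_\delta(\pi_S\mathcal W)$ are comparable, with constants depending only on $n$. Covering numbers and capacities change by bounded factors when $\delta$ is doubled. So (12) gives the first assertion at all scales.

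The Hausdorff upper bound holds because $\pi_S$ is Lipschitz from $(\mathcal W,\rho)$ to $\mathbb R^n$. For the lower bound, let $0<s<\min\{n,\dim_H^\rho\mathcal W\}$. Take a Frostman measure on the compact metric quotient of $(\mathcal W,\rho)$ and lift it to a measure $\nu$ on $\mathcal W$. Summing over dyadic annuli gives $P_\delta=O(\delta^s)$.

By Proposition B.4 and Borel–Cantelli, for almost every $S$ and $\nu$-almost every $w$, we have $V_\delta(w,S)\le\delta^{s-2\epsilon}$ for all large $J$. The mass distribution principle gives $\dim_H\pi_S\mathcal W\ge s-2\epsilon$. Let $\epsilon$ decrease and $s$ increase along sequences. ∎

*Proof of Corollary 3.3.* In part 1, the upper bound follows from the Lipschitz property of $\pi_S$. The equality case follows from the Hausdorff statement of Theorem 3.2.

The lower bound is a standard profile inequality. If $0<s<D$, there are arbitrarily small $r$ for which $\mathcal W$ has an $r$-separated subset of size at least $r^{-s}$. At scale $\delta=r^{1+s/n}$, its uniform measure has

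$$\iint K_\delta\le r^s+(\delta/r)^n=2r^s.$$

Hence $\overline{\dim}^n\mathcal W\ge ns/(n+s)$.

In part 2, the map $w\mapsto\ell(w,\cdot)\in L^1(E)$ has injective derivative at each point of $\mathcal W$. So $\mathcal W$ is a finite union of compact pieces on which $\rho$ is comparable to the Euclidean metric. On each piece, the claim follows from Theorem 3.2 and the projection theorem quoted in Section 2.3. The upper box-counting dimension of a finite union is the maximum over its pieces. ∎

### B.5 Proof of Theorem 3.4

The upper bound follows from Proposition B.5(1), which holds for every sample and every set. Also, $\rho_T\le(n/k)\rho_S$ gives $\overline{\dim}_B^{\rho_T}\mathcal W_{S,U}\le d(S,U)$. It remains to identify the dimension under $\rho_T$.

Assume (a). The set of pairs $(T,\mathcal W)$ with $\overline{\dim}_B^{\rho_T}\mathcal W\ne\overline{\dim}^k\mathcal W$ is Borel, because packing numbers and capacities are semicontinuous for the Hausdorff topology. By Theorem 3.2 and Fubini's theorem, it is null for the product of the marginal laws. By (a), it is null for the joint law.

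Assume (b). Let $G\subset\mathcal Z$ be a compact set on which the density of $\mu$ is bounded. Consider the event

$$T\in G^k,\qquad M_\delta(\pi_T\mathcal W^\delta)<\tfrac1{16}\delta^\epsilon\,\mathrm{Cap}^k_\delta(\mathcal W^\delta).$$

By Proposition B.5(2), it has probability $O(\delta^c)$ under the product law of $T$ and $\mathcal W^\delta$. By (b), its true probability is $O(\delta^{c/2})$ for small $\delta$. Almost surely it occurs for only finitely many $J$.

The loss is Lipschitz on compact sets, so replacing $\mathcal W^\delta$ by $\mathcal W_{S,U}$ changes the cube count and the capacity by bounded factors. Let $\epsilon\to0$ and $\mu(G)\to1$ along sequences, and use Proposition B.5(1) for the reverse inequality. ∎

### B.6 Proof of Theorem 3.7

Write $\pi_S^{\boldsymbol\tau}(w)=(\ell_{\tau_i}(w,z_i))_{i\le n}$. The finitely many sets $\mathcal W_{\boldsymbol\tau}(S)$ cover $\mathcal W$, and $\pi_S=\pi_S^{\boldsymbol\tau}$ on each. Proposition B.5(1) therefore gives the upper bound on $d(S)$ for every $S$.

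For the lower bound, we cannot apply (12) directly, because $\mathcal W_{\boldsymbol\tau}(S)$ depends on $S$. We apply it at nearby samples instead.

Packing numbers are semicontinuous in $S$, so $d(\cdot)$ is a Borel function with values in $[0,n]$. It is therefore approximately continuous at almost every point of $\mathcal Z^n$. Fix such a point $S$, and fix $\boldsymbol\tau$ with $\mathcal W_{\boldsymbol\tau}(S)\ne\emptyset$.

Choose a finite $(r_0/2)$-net of $\mathcal Z$. Each nonempty cell contains a ball of radius $r_0/2$ centered at a point of the net. Thus $\mathcal W_{\boldsymbol\tau}(S)$ splits into finitely many classes, in each of which the cells $\mathcal Z_{\tau_i}(w)$ contain a common ball $B_i$ for every $i$. By (12), the upper profile of a finite union is the maximum of the upper profiles. Some class $\mathcal W'$ therefore satisfies

$$\overline{\dim}^{\boldsymbol\tau}\mathcal W'=\overline{\dim}^{\boldsymbol\tau}\mathcal W_{\boldsymbol\tau}(S).$$

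Put $\mathcal C=\prod_i\mathrm{conv}(\{z_i\}\cup B_i)$. Since the cells are convex, $\pi_{S'}=\pi_{S'}^{\boldsymbol\tau}$ on $\mathcal W'$ for every $S'\in\mathcal C$. Applying (12) to the fixed set $\mathcal W'$ gives

$$d(S')\ge\overline{\dim}^{\boldsymbol\tau}\mathcal W'\qquad\text{for almost every }S'\in\mathcal C.$$

The set $\mathcal C$ is convex, contains $S$ and has nonempty interior, so it has positive density at $S$. Approximate continuity gives the same inequality at $S$. ∎

### B.7 Proof of Theorem 3.9

Let $\mathbb P_w$ be the law of the $n$ labeled examples, and put $Y=(y_1,\dots,y_n)$. A learner, combined with the input distribution, defines a law $\mathbb Q$ for these examples. By the chain rule, its cumulative excess risk is $\mathrm{KL}(\mathbb P_w\|\mathbb Q)$. Conversely, the successive conditional label distributions of any $\mathbb Q$ define a learner whose cumulative excess risk is at most $\mathrm{KL}(\mathbb P_w\|\mathbb Q)$. Hence, by the redundancy–capacity theorem,

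$$n\,\mathcal E_n(\sigma)=\sup_\nu I(w,Y\mid S),\tag{13}$$

where $w\sim\nu$ is independent of $S$.

Choose a dyadic $\delta\le\sigma<2\delta$ and fix $S$. Let $A$ and $A'$ be the integer indices of the cubes containing $\pi_S(w)$ and $Y$. The vector $A-A'$ has bounded second moment, so the entropies satisfy $H(A\mid Y)\le H(A-A')=O(1)$. Two Gaussians with covariance $\sigma^2\mathrm{Id}$ and means in the same cube have divergence at most $n/2$, so $I(w,Y\mid A)\le n/2$. Thus $I(w,Y)=H(A)+O(1)$ for each $S$. Averaging gives

$$I(w,Y\mid S)=\mathbb E\log\frac1{V_\delta(w,S)}+O(1),\tag{14}$$

uniformly in $\nu$.

Since $H(A)\le\log M_\delta(\pi_S\mathcal W)$, Proposition B.5(1) bounds (14) above by $\log\mathrm{Cap}^n_\delta(\mathcal W)+O(1+\log J)$.

For the lower bound, choose $\nu$ with $\int P_\delta\,d\nu\le2/\mathrm{Cap}^n_\delta(\mathcal W)$. Then $P_\delta\le\delta^{-\epsilon}/\mathrm{Cap}^n_\delta(\mathcal W)$ outside a set of mass $2\delta^\epsilon$.

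For any $b>0$, the exceptional set of Proposition B.4 has probability at most $Cb\delta^c$ plus the probability that the density of $S$ exceeds $b$. It therefore has probability $o(1)$, uniformly in $\nu$. So, with probability $1-o(1)$,

$$\log\frac1{V_\delta(w,S)}\ge\log\mathrm{Cap}^n_\delta(\mathcal W)-2\epsilon\log(1/\delta).$$

The left-hand side is always nonnegative, and $\log\mathrm{Cap}_\delta^n(\mathcal W)=O(\log(1/\delta))$. As $\epsilon$ is arbitrary, (13) and (14) give

$$n\,\mathcal E_n(\sigma)=\log\mathrm{Cap}^n_\sigma(\mathcal W)+o\big(\log(1/\sigma)\big).$$

Theorem 3.2 completes the proof. ∎

### B.8 Proofs of Corollary 4.1 and Theorem 4.2

*Proof of Corollary 4.1.* Conditions (a) and (b) pass to subsamples by the data-processing inequality. So $d_k$ is the $k$-th upper profile of the hypothesis set, and $d_k\le d_n\le D$. The profile inequality proved in Section B.4 gives

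$$d_k\ge\frac{kD}{k+D}\ge\frac{k\,d_n}{k+d_n},$$

which is the claim. ∎

*Proof of Theorem 4.2.* We use the elementary bounds $1\le\mathrm{Cap}^n_\delta(X)\le\min\{|X|,C\delta^{-n}\}$.

Points mapped to the same cube are at $\rho_S$-distance at most $\delta$. A minimum spanning tree therefore has fewer than $M_\delta(\pi_SX)$ edges longer than $\delta$. All edges have bounded length, and those of length at most $|X|^{-1/\alpha}$ contribute at most $1$ to $E_\alpha^{\rho_S}(X)$. Summing Proposition B.5(1) over the remaining dyadic scales gives

$$1+E^{\rho_S}_\alpha(X)\lesssim(\log|X|)^{n+1}F_\alpha(X).$$

For the lower bound, choose a dyadic $\delta\in[\frac12|X|^{-1/\alpha},\frac12]$ with $F_\alpha(X)\lesssim\delta^\alpha\mathrm{Cap}^n_\delta(X)$. If $\delta\ge|X|^{-\epsilon/n}$, then $F_\alpha(X)\lesssim|X|^\epsilon$ and there is nothing to prove.

Otherwise, apply Proposition B.5(2) with $\alpha\epsilon$ in place of $\epsilon$. With probability at least $1-C|X|^{-c}$, there is a subset $X'\subset X$ that is $\delta$-separated under $\rho_S$ and satisfies

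$$|X'|\gtrsim|X|^{-\epsilon}\,\mathrm{Cap}^n_\delta(X).$$

Since $\rho_S^\alpha$ is a pseudo-metric, we can traverse the minimum spanning tree of $X$ twice and skip the points outside $X'$. This gives $2E_\alpha^{\rho_S}(X)\ge(|X'|-1)\delta^\alpha$, and the lower bound follows. ∎
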